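# Faster Laplacian-Gradient Dynamics Can Be Exponentially Slower: Tight Bounds for Resource Allocation over Switching Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to accelerate anytime-feasible resource allocation is to use a nonlinearity that moves more resource at every price difference. This paper determines how much such a change can lose over undirected switching networks. We compare the time one continuous-time dynamics needs to halve the misallocation with the time another needs to quarter it, both in the worst case over a bounded range of initial prices. For $n\ge 8$ agents, the signum-power dynamics of Doostmohammadian et al. can be $2^{n-9}$ times slower than the linear dynamics, with or without logarithmic quantization. With unquantized links and gains at least one, it is never more than $2^{n+2}$ times slower. More generally, take unquantized links and any two distinct continuous, odd, nondecreasing, sign-preserving nonlinearities $g$ and $h$. The worst slowdown of $g$ relative to $h$ is $\Theta(1+\lambda\prod_k(n_k+1))$. Here $\lambda=\sup|1-h/g|$, and the $n_k$ are the sizes of the classes of agents with equal costs, at least eight of which are singletons. The hard instances have strongly convex costs with Lipschitz gradients, and a periodic network with one link at a time. Their condition numbers and periods are large.

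## I. Introduction

In distributed resource allocation, $n$ agents with private convex costs share a fixed amount of resource:

$$
\min_{\mathbf x}\;F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n x_i=K. \tag{1}
$$

Call $\psi_i=f_i'(x_i)$ the *price* of agent $i$. Laplacian-gradient dynamics send resource along each available link from the higher price to the lower one:

$$
\dot x_i=-\sum_{j}W_{ij}(t)\,g(\psi_i-\psi_j). \tag{2}
$$

Symmetric weights and an odd function $g$ keep the constraint satisfied at all times. The linear choice is classical [2]–[4]. Over switching networks, a pruned discrete-time version converges in time quadratic in $n$ and linear in the condition number of the costs [5].

Doostmohammadian, Aghasi, Pirani, Nekouei, Khan and Charalambous [1] propose

$$
g(z)=\eta_1\,\mathrm{sgn}^{v_1}(z)+\eta_2\,\mathrm{sgn}^{v_2}(z),\qquad 0<v_1<1<v_2,\quad \eta_1,\eta_2>0, \tag{3}
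$$

where $\mathrm{sgn}^v(z)=z|z|^{v-1}$. They allow logarithmically quantized prices and networks that are connected only over time. With unit gains, $|g(z)|\ge|z|$, so at any given state the cost falls at least as quickly as under the linear dynamics. From this, [1, Remark 4] concludes that (3) is faster, and later signum-based designs have the same motivation [6]. However, the inequality compares the two dynamics at a common state, and their solutions separate immediately. We ask how much of the comparison survives for convergence times.

Non-monotonicity is known in related settings. Peres and Winkler [7] prove that extra updates cannot delay the mixing of a monotone spin system started at an extreme state. Holroyd [8] shows that they can for colorings and lazy transpositions. Chitour, Mason and Prandi [9] show that the worst decay rate of a persistently excited linear gradient flow tends to zero as the upper bound on the excitation grows. Their matrices are arbitrary positive semidefinite ones rather than Laplacians. Exponential convergence times also occur in averaging with non-symmetric weights [10], and bounds exponential in $n$ are sharp for the $s$-energy of averaging systems [11]. None of these results bounds the ratio between two allocation dynamics on the same costs and network.

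**Contributions:** We determine this ratio up to an absolute constant, for the settling times of Section II. (i) With unquantized links, replacing a monotone nonlinearity $h$ by another one $g$ costs at most a factor $1+4\lambda\Pi$. Here $\lambda=\sup|1-h/g|$, and $\Pi\le 2^n$ depends only on which agents have equal costs. No curvature or connectivity constant enters. (ii) For every pair $g\ne h$, the factor can approach $\frac12+2^{-9}\lambda\Pi$, provided eight agents may have individual costs. Even a one percent increase of the gain can thus cause an exponential slowdown. (iii) For (3) against the linear dynamics, the exponential lower bound holds at every logarithmic quantization level.

Several ideas are borrowed. The picture of agents as tanks joined by pipes appears, for identical tanks, in [12]. Reusing the same agents at every stage of a recursion is in the spirit of Bennett's pebbling strategy [13] and of the lower bounds in [11]. Lemma 2 is a combinatorial relative of the length estimate of Manselli and Pucci [14]. The passage from monotonicity to $\ell_1$ contraction is due to Crandall and Tartar [15].

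**Paper organization:** Section II gives the model and preliminary lemmas. Section III builds the hard instances, and Section IV proves the main theorems. Section V works through a small example, and Section VI concludes.

## II. Problem Formulation

### A. Problem Statement

**Definition 1.** A *protocol* is a continuous, odd, nondecreasing function $g:\mathbb R\to\mathbb R$ with $g(z)>0$ for $z>0$. For two protocols $g$ and $h$, put

$$
\lambda=\sup_{z>0}\Big|1-\frac{h(z)}{g(z)}\Big|\in[0,\infty].
$$

Linear maps with positive gain, saturations and (3) are protocols.

**Assumption 1.** The matrix $W(t)$ is symmetric, nonnegative and piecewise constant, with finitely many switches in each bounded interval.

**Assumption 2.** Each $f_i:\mathbb R\to\mathbb R$ is strictly convex and differentiable. Two prices $a<b$ in the range of every $f_i'$ are given, and the set

$$
\mathcal X=\Big\{\mathbf x:\ \sum_i x_i=K,\ \ a\le f_i'(x_i)\le b\ \text{ for all } i\Big\}
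$$

has more than one point.

Let $\xi_i$ be the inverse of $f_i'$. It is continuous and increasing on $[a,b]$, so there is a unique $\psi^*\in[a,b]$ with $\sum_i\xi_i(\psi^*)=K$. The solution of (1) is $x_i^*=\xi_i(\psi^*)$. The *misallocation* of a feasible state is

$$
D(\mathbf x)=\tfrac12\|\mathbf x-\mathbf x^*\|_1=\sum_i(x_i-x_i^*)^+,
$$

where $u^+=\max\{u,0\}$. We write $r=\max_{\mathcal X}D$.

**Definition 2.** Let $E_g(t)$ be the supremum of $D(\mathbf x(t_0+t))/r$ over all $t_0\ge0$ and all solutions of (2) with $\mathbf x(t_0)\in\mathcal X$. The *settling time* is

$$
T_g(\varepsilon)=\inf\{t\ge0:E_g(t)\le\varepsilon\}.
$$

**Definition 3.** The costs have *profile* $(n_1,\dots,n_\kappa)$ if the agents can be partitioned into classes of these sizes, with equal costs inside each class. Put $\Pi=\prod_k(n_k+1)$.

Every instance has the profile $(1,\dots,1)$, for which $\Pi=2^n$. Our problem is to find how large $T_g(1/2)/T_h(1/4)$ can be when both protocols run on the same costs, the same set $\mathcal X$ and the same network.

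**Remark 1.** With quantized links as in [1], each $\psi_i$ in (2) is replaced by $q_\rho(\psi_i)$, where

$$
q_\rho(z)=\mathrm{sgn}(z)\exp\big(\rho\,[\log|z|/\rho]\big),\qquad q_\rho(0)=0,
$$

and $[\cdot]$ rounds to the nearest integer. Solutions are then taken in the sense of Filippov. Links are unquantized unless stated otherwise.

### B. Preliminary Definitions and Lemmas

All solutions in Lemmas 1–3 start in $\mathcal X$. We use the fact that $(u^+)'=u'\,\mathbb 1_{u>0}$ almost everywhere for absolutely continuous $u$.

**Lemma 1.** *For each $p\in[a,b]$, the function $U_p(\mathbf x)=\sum_i(x_i-\xi_i(p))^+$ is nonincreasing along (2). Hence $\mathcal X$ is invariant and $D$ is nonincreasing.*

*Proof.* Let $S=\{i:\psi_i>p\}$. Flows inside $S$ cancel, so almost everywhere

$$
\dot U_p=-\sum_{i\in S,\,j\notin S}W_{ij}\,g(\psi_i-\psi_j)\le0.
$$

Among feasible states, $\mathcal X$ is the set where both $U_b$ and $\sum_i(\xi_i(a)-x_i)^+$ vanish. The latter differs from $U_a$ by a constant. Finally, $D=U_{\psi^*}$. ∎

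In particular, solutions exist for all future times. Define the *traffic* of a solution as the total amount moved over all links:

$$
\Lambda[t_0,t_1]=\int_{t_0}^{t_1}\sum_{i<j}W_{ij}\,|g(\psi_i-\psi_j)|\,dt.
$$

**Lemma 2.** *For all $t_1\ge t_0$, we have $\Lambda[t_0,t_1]\le(\Pi-2)\,D(\mathbf x(t_0))$.*

*Proof.* Call a nonempty proper set $S$ of agents *upper* at time $t$ if $\min_{i\in S}\psi_i\ge\max_{j\notin S}\psi_j$, and *strictly upper* if the inequality is strict. The *type* of $S$ lists how many members it has in each class. There are $\Pi-2$ types. Put $D_S(t)=\sum_{i\in S}(x_i(t)-x_i^*)$.

Let $S$ be upper at time $t$, and let $p=\min_{i\in S}\psi_i(t)$. If $p\ge\psi^*$, then $x_i\ge x_i^*$ on $S$. Otherwise $x_j\le x_j^*$ outside $S$. In both cases

$$
0\le D_S(t)\le D(\mathbf x(t))\le D(\mathbf x(t_0)). \tag{4}
$$

If $S'$ has the same type as $S$ and $t'\ge t$, Lemma 1 gives

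$$
\sum_{i\in S'}(x_i(t')-\xi_i(p))\le U_p(\mathbf x(t'))\le U_p(\mathbf x(t))=\sum_{i\in S}(x_i(t)-\xi_i(p)).
$$

Both $\xi_i(p)$ and $x_i^*$ depend only on the class of $i$, so

$$
D_{S'}(t')\le D_S(t). \tag{5}
$$

Fix a type. At any time, at most one set of this type is strictly upper. The times at which there is one form a relatively open subset of $[t_0,t_1]$. On each component of this subset, with endpoints $s<s'$, the strictly upper set $S$ is constant, and it is upper at both endpoints. No resource enters $S$ during the component, and the amount leaving is $D_S(s)-D_S(s')$.

By (4) and (5), these amounts telescope to at most $D(\mathbf x(t_0))$ over any finite family of components. The same bound therefore holds over all components.

Every positive flow from $i$ to $j$ leaves the strictly upper set $\{l:\psi_l\ge\psi_i\}$. Summing over the types proves the lemma. ∎

**Lemma 3.** *Suppose $\lambda<\infty$. Let $\mathbf x$ and $\mathbf y$ follow protocols $g$ and $h$ from the same state at time $t_0$, and let $\Lambda$ be the traffic of $\mathbf x$. Then*

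$$
\tfrac12\|\mathbf x(t)-\mathbf y(t)\|_1\le\lambda\,\Lambda[t_0,t].
$$

*Proof.* The left side equals $\sum_i(x_i-y_i)^+$. With $S=\{i:x_i>y_i\}$, its derivative is almost everywhere

$$
\sum_{i\in S,\,j\notin S}W_{ij}\Big[h\big(f_i'(y_i)-f_j'(y_j)\big)-g(z_{ij})\Big],\qquad z_{ij}=f_i'(x_i)-f_j'(x_j).
$$

For these pairs, $f_i'(y_i)-f_j'(y_j)\le z_{ij}$. Each bracket is thus at most $h(z_{ij})-g(z_{ij})\le\lambda|g(z_{ij})|$, and integration gives the claim. ∎

Taking $h=g$ shows that solutions are unique.

Our instances activate one unit-weight link $(i,j)$ at a time. We call such an activation a *contact*. To cover quantized prices and piecewise-linear costs, let agent $i$ transmit $\pi_i(x_i)$, where $\pi_i:\mathbb R\to\mathbb R$ is any nondecreasing function. During the contact, $s=x_i+x_j$ is constant and $\zeta=x_i$ obeys

$$
-\dot\zeta\in[\gamma(\zeta-),\gamma(\zeta+)],\qquad\gamma(\zeta)=g\big(\pi_i(\zeta)-\pi_j(s-\zeta)\big). \tag{6}
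$$

Since $\gamma$ is nondecreasing, this is a maximal monotone inclusion. It has a unique forward solution, and the speed of that solution is nonincreasing [16, Théorème 3.1].

**Lemma 4.** *(a) A contact of fixed duration preserves the sum and the componentwise order of states. Any map with these two properties is nonexpansive in $\ell_1$.*

*(b) Suppose that nondecreasing functions $\pi_i^\sigma,\pi_j^\sigma$ converge to $\pi_i,\pi_j$ at all continuity points of the limits as $\sigma\to0$. If the initial states converge, then the states after the contact converge.*

*Proof.* (a) Let $\mathbf x\le\mathbf x'$ initially. Then $s\le s'$, so $\gamma\ge\gamma'$. Whenever $\zeta>\zeta'$, we have $\gamma(\zeta-)\ge\gamma'(\zeta'+)$ and hence $\dot\zeta\le\dot\zeta'$. Thus $(\zeta-\zeta')^+$ stays zero. The same argument applies to agent $j$.

If $\Phi$ preserves sum and order, and $\vee$ denotes the componentwise maximum, then as in [15]

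$$
\sum_i(\Phi\mathbf x-\Phi\mathbf y)_i^+\le\sum_i\big(\Phi(\mathbf x\vee\mathbf y)-\Phi\mathbf y\big)_i=\sum_i(x_i-y_i)^+.
$$

Adding the inequality with $\mathbf x$ and $\mathbf y$ exchanged proves nonexpansiveness.

(b) The functions $\gamma^\sigma$ are locally uniformly bounded, so the solutions $\zeta^\sigma$ are uniformly Lipschitz. Also $\gamma^\sigma(c)\to\gamma(c)$ on a countable dense set of points $c$. Monotonicity gives, for $t<t'$,

$$
(\zeta^\sigma(t')-c)^2-(\zeta^\sigma(t)-c)^2\le-2\gamma^\sigma(c)\int_t^{t'}(\zeta^\sigma-c).
$$

Any subsequential uniform limit $\zeta$ therefore satisfies $(\dot\zeta+\gamma(c))(\zeta-c)\le0$ almost everywhere, for all these $c$. Letting $c$ approach $\zeta$ from each side gives (6). Uniqueness identifies the limit. ∎

## III. The Proposed Construction

Fix protocols $g,h$ and a number $\mu>0$. Suppose we have an infinite *ladder* of levels $\ell_1<\ell_2<\cdots$ such that

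$$
|1-h(z)/g(z)|>\mu\quad\text{for every gap } z=\ell_{k+1}-\ell_k. \tag{7}
$$

All levels below are taken from this ladder. We work with piecewise-linear costs, which are smoothed in Section IV.

A *tank* is a finite, possibly empty, list of *chambers* at distinct levels, each with a positive volume. Its content $x_i\in[0,V_i]$ fills the chambers from the bottom, where $V_i$ is their total volume. Its price $p_i(x_i)$ is the level of the chamber being filled. Set $p_i$ equal to a common *floor* for $x_i<0$ and to a common *ceiling* for $x_i>V_i$. These lie below and above all chambers in use.

With $\pi_i=p_i$, a contact has a simple description. Resource passes from the highest occupied chamber of one tank to the lowest unfilled chamber of the other, for as long as the level difference is positive. The rate is the protocol evaluated at that difference. Contents stay in $[0,V_i]$, and the values of the floor and ceiling are irrelevant.

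Suppose the two tanks share no level, and let $\delta$ be the smallest gap between levels in use. A contact lasting at least $\min\{V_i,V_j\}/\min\{g(\delta),h(\delta)\}$ then pools the two contents and fills the chambers of both tanks from the bottom. We call it a *full contact*. Its outcome is the same under both protocols.

**Definition 4.** A *pump* consists of finitely many tanks, an interval of levels containing all their chambers (the *band*), two real-valued accounts (the *source* and the *sink*), and a finite list of operations (the *cycle*). An operation is one of the following:

- a contact of fixed positive duration between two tanks;
- *fill $i$*, which fills tank $i$ and charges the source;
- *drain $i$*, which empties tank $i$ and credits the sink.

The contacts form a connected graph on the tanks. Four tanks $\mathsf u,\mathsf d,\mathsf o,\mathsf o'$ are called *valves*. Valve $\mathsf u$ is never drained, $\mathsf d$ is never filled, and $\mathsf o,\mathsf o'$ are neither filled nor drained.

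An *enlargement* of a pump gives its tanks extra chambers outside the band. In an enlargement, a fill sets the content of a tank to the volume of its chambers in or below the band. A drain sets it to the volume of its chambers below the band. The difference, of either sign, is booked to the corresponding account.

**Lemma 5.** *For each pump and protocol there is a number $\theta$, the throughput, with the following properties.*

*(a) Take the pump or any enlargement of it, with total tank volume $V$. From any state, the net amounts drawn from the source and delivered to the sink in $N$ cycles are both within $V$ of $N\theta$.*

*(b) Suppose one cycle from some state draws $\phi$ from the source and changes the vector of tank contents by $\Delta$ in $\ell_1$. Then $|\theta-\phi|\le\Delta$.*

*Proof.* Include the two accounts in the state. Every operation preserves sum and order, so it is nonexpansive by Lemma 4. It also commutes with adding constants to the accounts.

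The cycle acts continuously on the compact box of tank contents, so it has a fixed point by Brouwer's theorem. Let $\theta$ be the amount that one cycle transfers from source to sink at this fixed point.

In an enlargement, take the same fixed point, with the extra chambers full below the band and empty above it. No operation disturbs these chambers, so this state is again periodic and transfers $\theta$ per cycle. Any other state with the same accounts starts within distance $V$ of this orbit and stays so. This proves (a).

For (b), let $X_N$ be the state after $N$ cycles. Let $\mathbf e$ equal $-1$ at the source, $+1$ at the sink and $0$ elsewhere. Conservation gives $\|X_1-X_0-\phi\mathbf e\|_1\le2\Delta$. Nonexpansiveness then gives $\|X_{N+1}-X_N-\phi\mathbf e\|_1\le2\Delta$ for all $N$. This vector has sum zero, so its source coordinate is at most $\Delta$ in absolute value. Every cycle thus draws an amount within $\Delta$ of $\phi$. Average over $N$ cycles, use (a), and let $N\to\infty$. ∎

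Write $\theta_g,\theta_h$ for the throughputs under the two protocols. When $\theta_g>0$, the *excess* of the pump is $\beta=\theta_h/\theta_g-1$.

**Lemma 6.** *On any two consecutive levels of the ladder there is a pump with six tanks and excess greater than $\mu$.*

*Proof.* Let $z$ be the gap. Tank $C$ has one unit chamber at the higher level, and tank $H$ has one at the lower level. The four valves have no chambers. Each has a contact with $C$, which moves nothing. The rest of the cycle begins with

$$
\text{fill } C;\qquad\text{drain } H;\qquad\text{contact }(C,H)\text{ for time }1/\max\{g(z),h(z)\}.
$$

Let $\alpha\le1$ be the amount moved in this contact.

If $h(z)>g(z)$, end the cycle here. The throughput is $\alpha$, so $\theta_h=1$ and $\theta_g=g(z)/h(z)$.

If $g(z)>h(z)$, append "drain $C$; fill $H$". The throughput is $1+(1-\alpha)$, so $\theta_g=1$ and $\theta_h=2-h(z)/g(z)$.

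In both cases the excess is $|1-h(z)/g(z)|>\mu$. ∎

The next lemma is the main step. It stacks several pumps that use the same tanks at different heights. Under $g$ they work in series, and one batch of resource passes through all of them. Under $h$ each pump moves more than that batch. The valves bring each surplus from the source and carry it to the sink, so the surpluses add.

**Lemma 7.** *Let $k\ge1$, and let $\mathcal P_0,\dots,\mathcal P_k$ be pumps with the same set of tank labels and positive excesses $\beta_0,\dots,\beta_k$. Suppose their bands are in decreasing order, with at least five ladder levels between consecutive bands. Then there are pumps with $k$ additional identical tanks and excess arbitrarily close to $\beta_0+\dots+\beta_k$. Their band is the smallest interval containing the given bands. Non-valve tanks that are identical in every $\mathcal P_j$ remain identical.*

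*Proof.* Let $Q$ be large, and put

$$
w_j=Q^{j/(k+1)}\quad(0\le j\le k),\qquad\omega=w_k=o(Q).
$$

Constants in $O(\cdot)$ may depend on the given pumps, but not on $Q$.

*Tanks.* Each non-valve tank receives all the chambers that it has in $\mathcal P_0,\dots,\mathcal P_k$. The valves are merged in the same way, but with the roles in Table I.

**Table I.** Roles of the new valves.

| New valve | in $\mathcal P_0$ | in $\mathcal P_j$, $0<j<k$ | in $\mathcal P_k$ |
|:-:|:-:|:-:|:-:|
| $\mathsf u$ | $\mathsf u$ | $\mathsf o$ | $\mathsf o$ |
| $\mathsf d$ | $\mathsf o$ | $\mathsf o'$ | $\mathsf d$ |
| $\mathsf o$ | $\mathsf d$ | $\mathsf u$ | $\mathsf u$ |
| $\mathsf o'$ | $\mathsf o'$ | $\mathsf d$ | $\mathsf o'$ |

Add tanks $M_1,\dots,M_k$. For $1\le j\le k$, choose five levels between the bands of $\mathcal P_{j-1}$ and $\mathcal P_j$, and call them *station $j$*. From top to bottom, these levels hold:

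1. an upper chamber of volume $Q^2$ in each of $M_1,\dots,M_k$;
2. a chamber of volume $w_{k+1-j}$ in $\mathsf d$;
3. a middle chamber of volume $Q$ in each of $M_1,\dots,M_k$;
4. a chamber of volume $w_j$ in $\mathsf u$;
5. a lower chamber of volume $Q^2$ in each of $M_1,\dots,M_k$.

The tanks $M_j$ are identical, and all the other tanks together have volume $O(\omega)$. Let $m_j$ be the content of $M_j$, measured from the bottom of its middle chamber at station $j$.

*Cycle.* Let $\theta_{j,g}$ be the throughput of $\mathcal P_j$ under $g$. Put $N_j=\lfloor Q/\theta_{j,g}\rfloor$ and $c=2+\max_j\beta_j$. Define three blocks of operations.

- Run($j$): repeat the cycle of $\mathcal P_j$ exactly $N_j$ times. If $j\ge1$, replace its fills by full contacts with $M_j$. If $j<k$, replace its drains by full contacts with $M_{j+1}$.
- Refill($j$): repeat "fill $\mathsf u$; full contact $(\mathsf u,M_j)$" exactly $\lceil cQ/w_j\rceil$ times.
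- Skim($j$): repeat "drain $\mathsf d$; full contact $(\mathsf d,M_j)$" exactly $\lceil cQ/w_{k+1-j}\rceil$ times.

For $j=0,\dots,k$ in turn, the new cycle executes Run($j$), then Refill($j$) if $j\ge1$, then Skim($j+1$) if $j<k$.

Fills now occur only in Run($0$) and the Refill blocks. Drains occur only in Run($k$) and the Skim blocks. By Table I, the new valves satisfy Definition 4, and neither $\mathsf u$ nor $\mathsf d$ meets any $M_j$ during a Run block. The contact graph is connected.

*Effect of the blocks.* Fix one of the two protocols. Let $\theta_j$ be the corresponding throughput of $\mathcal P_j$, and put $Q_j=N_j\theta_j$. Then

$$
Q_j=Q+O(1)\ \text{ under } g,\qquad Q_j=(1+\beta_j)Q+O(1)\ \text{ under } h. \tag{8}
$$

We first describe the blocks for as long as every $|m_j|\le Q^2/2$. Under this condition, a contact leaves the surface of $M_j$ at station $j$.

A tank that meets $M_j$ in a Run block has no chamber at station $j$. The full contact therefore fills its chambers below the station and empties those above. This is exactly a drain for the enlarged $\mathcal P_{j-1}$ and a fill for the enlarged $\mathcal P_j$. By Lemma 5(a), Run($j$) takes $Q_j+O(\omega)$ from $M_j$, or from the source if $j=0$. It delivers $Q_j+O(\omega)$ to $M_{j+1}$, or to the sink if $j=k$. This holds whatever the merged tanks contain at the start of the block. The amounts at intermediate times are $O(Q)$, since one cycle of $\mathcal P_j$ has $O(1)$ operations and each moves $O(\omega)$.

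For Refill($j$), let $v$ be the volume of the chambers of $\mathsf u$ above station $j$. Then

$$
v=O(1)+w_1+\dots+w_{j-1}=O(w_{j-1}).
$$

In each repetition, these chambers empty into $M_j$. The chamber of $\mathsf u$ at station $j$ can feed only the lower chamber of $M_j$. One repetition thus acts as

$$
m_j\mapsto m_j+v+\min\{w_j,\,(-m_j-v)^+\}.
$$

This map never decreases $m_j$. It raises a negative $m_j$ by at least $w_j$ or makes it nonnegative, and it raises $m_j^+$ by at most $v$. Moreover, $v\lceil cQ/w_j\rceil=O(Q^{k/(k+1)})=O(\omega)$. If $m_j\ge-cQ$ at the start, the whole block therefore acts as

$$
m_j\mapsto\max\{m_j,0\}+O(\omega). \tag{9}
$$

The source pays the increase of $m_j$, up to the $O(\omega)$ change in the content of $\mathsf u$.

Skim($j$) is the mirror image. The chambers of $\mathsf d$ below station $j$ have volume $v'=O(w_{k-j})$, and one repetition acts as

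$$
m_j\mapsto m_j-v'-\min\{w_{k+1-j},\,(m_j-v'-Q)^+\}.
$$

If $m_j\le Q+cQ$ at the start, the block acts as

$$
m_j\mapsto\min\{m_j,Q\}+O(\omega). \tag{10}
$$

*Throughput.* Start one cycle with all $m_j=0$. Tank $M_j$ takes part in Run($j-1$), Skim($j$), Run($j$) and Refill($j$), in this order. By (8)–(10), the successive values of $m_j$ are, up to $O(\omega)$,

$$
0\ \longrightarrow\ Q_{j-1}\ \longrightarrow\ Q\ \longrightarrow\ Q-Q_j\ \longrightarrow\ 0.
$$

For large $Q$, these values meet the starting conditions of (9) and (10). All intermediate values are $O(Q)$, so by induction over the operations the condition $|m_j|\le Q^2/2$ never fails.

The cycle changes the tank contents by $O(\omega)$. From the source it draws

$$
Q_0+\sum_{j=1}^k(Q_j-Q)+O(\omega).
$$

Lemma 5(b) and (8) give

$$
\theta_g=Q+O(\omega),\qquad\theta_h=\Big(1+\sum_{j=0}^k\beta_j\Big)Q+O(\omega).
$$

Letting $Q\to\infty$ proves the lemma. ∎

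## IV. Convergence Analysis

We first bound the slowdown on every instance, and then show that the construction attains this bound up to a constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $g,h$ be protocols with $\lambda<\infty$. For every $t\ge0$ and every integer $N\ge1$,*

$$
E_g(Nt)\le E_h(t)+\frac{\lambda(\Pi-2)}{N}. \tag{11}
$$

*In particular, $T_g(1/2)\le(1+4\lambda\Pi)\,T_h(1/4)$.*

*Proof.* Take a solution $\mathbf x$ under $g$ with $\mathbf x(t_0)\in\mathcal X$. Split $[t_0,t_0+Nt]$ into $N$ windows of length $t$. By Lemma 2, some window carries traffic at most $(\Pi-2)r/N$.

At the start of that window, launch a solution $\mathbf y$ under $h$ from the current state of $\mathbf x$. This state lies in $\mathcal X$ by Lemma 1. At the end of the window, Lemma 3 gives

$$
D(\mathbf x)\le D(\mathbf y)+\tfrac12\|\mathbf x-\mathbf y\|_1\le rE_h(t)+\lambda(\Pi-2)r/N.
$$

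Since $D(\mathbf x)$ cannot increase afterwards, (11) follows.

If $t=T_h(1/4)$ is finite, then $E_h(t)\le1/4$ by continuity of the solutions. Taking $N=\lfloor4\lambda\Pi\rfloor+1$ proves the last claim. ∎

**Theorem 2.** *Let $g\ne h$ be protocols, $0<\mu<\lambda$ and $0<\varepsilon\le1/4$. Fix a profile with at least eight classes of size one. There is an instance with this profile, satisfying Assumptions 1 and 2, such that:*

*(i) the costs are strongly convex and have Lipschitz derivatives;*

*(ii) the network is periodic, has a single unit-weight link at each time, and has a connected union over one period;*

*(iii) $T_g(1/2)$ and $T_h(\varepsilon)$ are positive and finite, and*

$$
T_g(1/2)\ge\tfrac12\big(1+2^{-8}\mu\Pi\big)\,T_h(\varepsilon). \tag{12}
$$

*Proof.* Choose $z>0$ with $|1-h(z)/g(z)|>\mu$. The ladder $\ell_k=kz$ satisfies (7).

*The pump.* Set aside eight singleton classes. Lemma 6 provides six-tank pumps of excess greater than $\mu$, arbitrarily high on the ladder. Add the remaining classes one at a time. For a class of size $k$, apply Lemma 7 to $k+1$ pumps of the previous stage, built at suitably separated heights. This multiplies the strict lower bound on the excess by $k+1$, and the new pump can again be placed arbitrarily high. We obtain a pump with $n-2$ tanks, a band above $\ell_2$, and

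$$
\theta_h/\theta_g>R:=1+2^{-8}\mu\Pi.
$$

Let $V$ be its total volume.

*Finite source and sink.* Add a tank $A$ with one chamber above the band, and a tank $B$ with one chamber at $\ell_2$. Give both chambers volume $2K$, where the total resource $K$ is large. Take $\ell_1$ as the floor and a level above $A$ as the ceiling. Replace fills by full contacts with $A$, and drains by full contacts with $B$. Their durations can be chosen independently of $K$. Repeating the cycle defines a network satisfying (ii), with some period $t_P$.

Let $\mathcal X_0$ be the set of states with sum $K$ and $0\le x_i\le V_i$. For the costs $\int_0^{x_i}p_i$, the unique solution $\mathbf x^0$ of (1) places all the resource in $B$. Indeed, $\int_0^{x_i}(p_i-\ell_2)\ge0$ for every $i$, and for $i\ne B$ equality holds only at $x_i=0$. On $\mathcal X_0$ the misallocation is

$$
D_0=K-x_B\in[x_A,\ x_A+V], \tag{13}
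$$

and it never increases. A contact with $B$ is always a drain. A contact with $A$ is a fill whenever it starts with $x_A\ge V$.

Put

$$
N_h=\lceil(K+V)/\theta_h\rceil,\qquad N_g=\lfloor(K/2-2V)/\theta_g\rfloor.
$$

Run $h$ for $N_h$ periods from any state of $\mathcal X_0$. If $x_A\ge V$ held throughout, Lemma 5(a) would show that $A$ loses at least $K$, which is a contradiction. So $x_A<V$ at some time, and $D_0\le2V$ at the end. The same argument applies to $g$, with $\lceil(K+V)/\theta_g\rceil$ periods.

Next run $g$ for $N_g$ periods from the state with $x_A=K$. By Lemma 5(a), the pump has drawn at most $K/2+O(1)$ at any intermediate time. For large $K$, all contacts with $A$ are therefore fills. At the end,

$$
D_0\ge x_A\ge K-N_g\theta_g-V\ge K/2+V.
$$

As $K\to\infty$, the ratio $N_g/(N_h+1)$ tends to $\theta_h/(2\theta_g)$. We may thus fix $K$ so large that, in addition,

$$
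2V<\varepsilon K,\qquad N_g\ge\tfrac R2(N_h+1). \tag{14}
$$

*Smoothing.* For $\sigma>0$, define the costs by $f_i(0)=0$ and

$$
f_i'(x)=\sigma x+\frac1{2\sigma}\int_{x-\sigma}^{x+\sigma}p_i(u)\,du.
$$

They satisfy (i) and have the required profile. As $\sigma\to0$, $f_i'$ tends to $p_i$ at every continuity point of $p_i$. The convex costs converge locally uniformly, and the limiting problem has a unique solution. Hence $\mathbf x^*\to\mathbf x^0$.

Choose $a$ strictly between the floor and the level of $B$. Choose $b$ strictly between the level of $A$ and the ceiling. For small $\sigma$, we have $|\xi_i(a)|\le\sigma$ and $|\xi_i(b)-V_i|\le\sigma$. The sets $\mathcal X$ are therefore uniformly bounded, and all their limit points as $\sigma\to0$ lie in $\mathcal X_0$.

Let $\hat{\mathbf x}$ be the feasible state with $\hat x_i=\xi_i(a)$ for $i\ne A$. For small $\sigma$ it lies in $\mathcal X$, and it tends to the state with $x_A=K$. In particular, $r\to K$.

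Apply Lemma 4(b) to the finitely many contacts considered above. By (14) and compactness, the following hold for all small $\sigma$.

- Every solution under $h$ that starts in $\mathcal X$ at the beginning of a period has $D<\varepsilon r$ after $N_h$ periods.
- The same holds under $g$ after $\lceil(K+V)/\theta_g\rceil$ periods.
- The solution under $g$ from $\hat{\mathbf x}$ has $D>r/2$ after $N_g$ periods.

A solution starting at any other time is still in $\mathcal X$ when the next period begins. Thus both settling times are finite, with

$$
T_h(\varepsilon)\le(N_h+1)t_P,\qquad T_g(1/2)\ge N_gt_P.
$$

Both are positive by continuity of the solutions, and (14) gives (12). ∎

For $g\ne h$ and any profile with at least eight singletons, Theorems 1 and 2 combine to give

$$
\tfrac12+2^{-9}\lambda\Pi\ \le\ \sup\frac{T_g(1/2)}{T_h(1/4)}\ \le\ 1+4\lambda\Pi.
$$

The supremum is over the instances with that profile and $T_h(1/4)<\infty$. We now specialize to the dynamics of [1].

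**Theorem 3.** *Let $g$ be given by (3), and let $h(z)=z$.*

*(a) For every $n\ge8$ and $0<\varepsilon\le1/4$, there is an instance with properties (i) and (ii) of Theorem 2, and with positive finite settling times, such that*

$$
T_g(1/2)\ge2^{n-9}\,T_h(\varepsilon).
$$

*For any given $\rho>0$, the instance can be chosen so that this also holds when either or both dynamics use the quantizer $q_\rho$.*

*(b) If $\eta_1,\eta_2\ge1$ and the links are unquantized, then every instance satisfies*

$$
T_g(1/2)\le2^{n+2}\,T_h(1/4).
$$

*Proof.* (a) Take $\mu=1-2^{7-n}$. Since $z/g(z)\to0$ as $z\to\infty$, the ladder $\ell_k=e^{\rho(k+k_0)}$ satisfies (7) for a sufficiently large integer $k_0$. Repeat the proof of Theorem 2 with this ladder and $\Pi=2^n$. The factor in (12) is then $2^{n-9}+1/4$.

The same proof covers quantized links. The function $q_\rho$ is nondecreasing and equals $\ell_k$ on a neighborhood of $\ell_k$. Hence $\pi_i^\sigma=q_\rho\circ f_i'$ also tends to $p_i$ at continuity points, and Lemma 4(b) applies. By (6), resource never moves toward a strictly higher true price during a quantized contact. The proof of Lemma 1 therefore remains valid on these networks.

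(b) Here $g(z)>z$ for all $z>0$, so $\lambda\le1$. Apply (11) with $t=T_h(1/4)$ and $N=2^{n+2}$. ∎

**Remark 2.** The lower bounds also hold when settling times are defined through the cost residual $F(\mathbf x)-F(\mathbf x^*)$ used in [1]. On $\mathcal X_0$, the residual divided by the level difference between $A$ and $B$ lies in $[x_A,x_A+V]$ and has maximum $K$. It is nonincreasing along solutions and converges locally uniformly under the smoothing. These are the only properties of the error measure that the proof uses.

**Remark 3.** The effect does not rely on the non-Lipschitz term in (3). Taking $h(z)=z$ and $g(z)=1.01z$ gives $\lambda=1/101$. Raising every link weight by one percent can thus slow the linear dynamics by a factor $2^{n-9}/101$. Taking $h$ to be a saturation and $g(z)=z$ gives $\lambda=1$. Removing a saturation can thus cost a factor $2^{n-9}$.

## V. Numerical Example

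The basic mechanism can be followed by hand with four tanks. Place $A,C,H,B$ at levels $4,3,2,1$. Give $C$ and $H$ unit volume, and let $A$ and $B$ be large. Take (3) with $\eta_1=\eta_2=1$, so that $g(1)=2$ for all exponents, and take $h(z)=z$. Table II lists one period, starting from $(x_C,x_H)=(0,1)$. All contacts except the third are full.

**Table II.** Exact contents $(x_C,x_H)$ after each contact.

| Contact | Dynamics (3) | Linear dynamics |
|:--|:-:|:-:|
| $(A,C)$ | $(1,1)$ | $(1,1)$ |
| $(H,B)$ | $(1,0)$ | $(1,0)$ |
| $(C,H)$ for time $1/2$ | $(0,1)$ | $(1/2,1/2)$ |
| $(C,B)$ | $(0,1)$ | $(0,1/2)$ |
| $(A,H)$ | $(0,1)$ | $(0,1)$ |
| Moved from $A$ to $B$ | $1$ | $3/2$ |

The signum-power dynamics completes the transfer from $C$ to $H$. It then has nothing to deliver in the fourth contact and no room to collect in the fifth. The linear dynamics leaves that transfer unfinished and uses both later contacts. Once the four valves are added, Lemma 7 nearly doubles the excess with each further agent.

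## VI. Conclusion

Over switching sparse networks, the pointwise speed comparison of [1] cannot be strengthened to a comparison of settling times with any factor $o(2^n)$ that holds for all strictly convex costs. With unquantized links and gains at least one, a factor of order $2^n$ does hold. For any two distinct protocols and any profile with at least eight singletons, the worst unquantized slowdown has order $1+\lambda\Pi$.

These results concern the reduction of the error by a fixed fraction, and they make no claim about asymptotic rates near the optimum. The hard instances rely on widely separated volumes and long periods. The sharp slowdown under a prescribed condition number or period remains open, as does the upper bound for quantized links.
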